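# One Private Bit per Client: Near-Optimal Strongly Convex Federated Learning under Hessian and Gradient Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity of local data reduces communication in federated learning. We determine, up to logarithms, what it gives when clients also require privacy. We consider a $\mu$-strongly convex, possibly nonsmooth objective on $\mathbb R^d$ and $N$ independently sampled clients. Their Hessian similarity $\delta\ge\mu$ and gradient similarity $\sigma$ at the solution are known, and each requires $\alpha$-local differential privacy with $\alpha\le1$.

We give a method with $\tilde O(\sqrt{\delta/\mu})$ rounds in which each client sends one bit. Once $N$ exceeds $d\delta^2/(\alpha\mu)^2$ by logarithmic factors, its error is bounded by a Gaussian width of the objective at noise level $O(\sigma/(\alpha\sqrt N))$.

Three lower bounds hold for all private protocols, with arbitrary messages and interaction. For every objective, this width is the local minimax error, up to a constant factor in $N$ and a logarithm. The requirement on $N$ is necessary in the worst case. Finally, $\Omega(\sqrt{\delta/\mu})$ rounds are necessary when $d$ is at least of order $(\delta/\mu)^2\log(N\delta/\mu)$.

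## 1 Introduction

Supervised models are trained by minimizing an average loss. In federated learning the data belong to a large population of devices, and the problem is

$$\min_{x\in\mathbb R^d}\big[r(x)=\mathbb E_{m\sim\mathcal D}\,r_m(x)\big].\tag{1}$$

Here $r_m$ is the loss of client $m$, and $x_*$ denotes the solution. The server has a loss $r_1$ of its own. When the data are alike, the differences $p_m=r_m-r_1$ are small in two senses:

$$\|\nabla^2p_m(x)\|\le\delta,\qquad\|\nabla p_m(x_*)\|\le\sigma .$$

These conditions are called Hessian and gradient similarity.

Bylinkin, Degtyarev and Beznosikov [1] combined them in the method ASEG. It samples clients, accelerates by solving subproblems on the server, and lets clients add noise to their gradients for privacy. Their analysis takes the noise variance as given and does not prove a privacy guarantee. The question behind their work therefore remains open: *under similarity, what accuracy is compatible with privacy, and how many clients and rounds does it take?*

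The accuracy turns out to be governed by one function of the objective. For $Z\sim\mathcal N(0,I_d)$, put

$$\psi(y)=\sup_x\big\{\langle y,x-x_*\rangle-r(x)+r(x_*)\big\},\qquad\Psi_r(s)=\mathbb E\,\psi(sZ).\tag{2}$$

This is a penalized Gaussian width of the sublevel sets of $r$. For a quadratic with Hessian $H$ it equals $s^2\operatorname{tr}(H^{-1})/2$.

We show that the two similarities have separate roles. Gradient similarity sets the noise level $s\asymp\sigma/(\alpha\sqrt N)$. Hessian similarity sets the numbers of clients and rounds needed to reach the error $\Psi_r(s)$.

## 2 Related Works

### 2.1 Distributed Methods under Similarity

Write $\kappa=\delta/\mu$. Arjevani and Shamir [2] proved that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed by methods whose iterates obey a span condition. Accelerated ExtraGradient attains this bound [3].

With the two similarities above and $B$ clients per round, the bound for ASEG [1] is

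$$\tilde O\Big(B\sqrt\kappa+\kappa^2+\frac{\sigma^2+\sigma^2_{noise}}{\mu\varepsilon}\Big)$$

client contacts. Our inner solver is a variant of ASEG.

### 2.2 Privacy Preserving

Worst-case rates for locally private convex optimization are known in terms of a Lipschitz constant of the losses [4]. Federated analogues appear in [5, 6]. Duchi and Ruan [7] developed local minimax bounds under local privacy, mainly for one-dimensional functionals.

With a trusted server, one can perturb the objective by a random linear term [8], and Gaussian widths bound the resulting error on constrained problems [9]. In that model, Asi et al. [10] obtained exponentially small error under interpolation by shrinking the clipping radius.

Our first phase uses this shrinking idea. Privatizing gradient differences comes from [11, 12]. Our one-bit mechanism is the halfspace mechanism of [4] with public randomness, in the spirit of [13].

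Lower bounds on interaction in private convex optimization are known for protocols that access the loss through local oracles [14], and for non-interactive protocols [15]. Pointer chasing [16] was used to separate models of local privacy in [17]. Our bound on rounds combines pointer chasing, the alternating chain of [2], and a maximum over exponentially many directions as in [18].

### 2.3 Stochastic Optimization

Without privacy, instance-dependent rates are known asymptotically [19] and in one dimension [20]. Finite-sample versions hold for smooth objectives with a regular Hessian [21, 22]. Our upper bound needs no smoothness of $r$. It uses recursive gradient estimates [23] and the majority selection rule of [24].

Our lower bound on accuracy controls correlation by mutual information [25] and works across scales, in the spirit of [26].

## 3 Our Contribution

All results concern strongly convex objectives, independently sampled clients, $\delta\ge\mu$ and $\alpha\le1$.

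- **New method.** Each client takes part once and sends one $\alpha$-private bit. Given the problem parameters and $N\ge\tilde O(\kappa^2d/\alpha^2)$, the method reaches error $\Psi_r(O(\sigma/(\alpha\sqrt N)))+\varepsilon$ in $\tilde O(\sqrt\kappa)$ rounds. No Lipschitz or smoothness constant of the losses appears (Theorem 1).

- **Optimal accuracy for every objective.** On small random linear perturbations of any given $r$, no private protocol does better, up to a constant factor in $N$ and a logarithm. This needs $N\ge\tilde O(d/\alpha^2)$ (Theorem 2).

- **Optimal number of clients.** In the worst case, $\Omega(\kappa^2d/\alpha^2)$ clients are needed even if all are convex and $\sigma=0$ (Theorem 3). Thus a $\kappa^2$ term like the one in [1] is unavoidable under local privacy.

- **Optimal number of rounds.** In dimension $d\gtrsim\kappa^2\log(\kappa N)$, reaching this accuracy takes $\Omega(\sqrt\kappa)$ rounds in the worst case. No span or oracle condition is imposed (Theorem 4).

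## 4 Private Version of Accelerated Stochastic ExtraGradient

The first routine estimates the population mean of a vector $z_m$ that client $m$ can compute.

> **Algorithm 1.** $\mathrm{Mean}(z_m,G,B)$
>
> If $G=0$, return $0$. Otherwise put $\beta=\tanh(\alpha/2)$. For each of $B$ new clients:
> 1. The server draws $w\sim\mathcal N(0,I_d)$ and sends it with the query.
> 2. The client returns $b\in\{-1,1\}$ with conditional mean $\beta\min\{1,\|z_m\|/G\}\operatorname{sign}\langle w,z_m\rangle$.
>
> Return the average of the vectors $\sqrt{\pi/2}\,(G/\beta)\,b\,w$.

Let $p=\mathbb Ep_m$. The second routine receives an anchor $a$ and an estimate $v$ of $\nabla p(a)$. It minimizes the *tilted* objective $r+\langle v-\nabla p(a),\cdot\rangle$, which requires only gradient differences.

> **Algorithm 2.** $\mathrm{Solve}(a,v)$
>
> Put $\tau=1/(2\sqrt\kappa)$, $T=\lceil4\sqrt\kappa\log(4800\kappa)\rceil$ and $B_{in}=\lceil432000\,\kappa^{3/2}d/\alpha^2\rceil$. Define
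> $$\mathrm{Grad}(y)=v+\mathrm{Mean}\big(\nabla p_m(y)-\nabla p_m(a),\ \delta\|y-a\|,\ B_{in}\big),$$
> $$\mathrm{Prox}(y,g)=\arg\min_x\{r_1(x)+\langle g,x\rangle+\delta\|x-y\|^2\}.$$
> Start from $x=\mathrm{Prox}(a,v)$ and $z=a$. Repeat $T$ times:
> 1. $y=(x+\tau z)/(1+\tau)$ and $g=\mathrm{Grad}(y)$.
> 2. $x^+=\mathrm{Prox}(y,g)$ and $g'=\mathrm{Grad}(x^+)$.
> 3. $z^+=(1-\tau)z+\tau x^+-\frac\tau\mu\big(g'-g-2\delta(x^+-y)\big)$.
> 4. $(x,z)\leftarrow(x^+,z^+)$.
>
> Return $x$.

The main method takes a point $x_0$, a bound $D\ge\|x_0-x_*\|$, a budget $N$ and a tolerance $\varepsilon$. Its parameters are as follows.

- $\Lambda=\log\big(3\kappa+(\mu D^2+\sigma^2/\mu)/\varepsilon\big)$, and $L=\lceil C_0\Lambda\rceil$ for a large absolute constant $C_0$.
- $\bar\sigma=\max\{\sigma,\sqrt{\mu\varepsilon}\}$.
- $J_1$ is the least integer $\ge0$ with $2^{J_1}\bar\sigma/\delta\ge D$, and $D_j=2^{J_1-j}\bar\sigma/\delta$.
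- $J$ is the least integer $\ge J_1$ with $\mu D_J^2\le\varepsilon$.
- $B=\lceil2^{17}\kappa^2dL/\alpha^2\rceil$. Put $B_j=B$ for $j<J_1$, and $B_j=B+\lfloor2^{J_1-j}N/4\rfloor$ for $j\ge J_1$.

> **Algorithm 3.** Private ASEG
>
> Set $a_0=x_0$. For $j=0,\dots,J$:
> 1. If $j\le J_1$, set $v_j=\mathrm{Mean}(\nabla p_m(a_j),\,4\delta D_j,\,B_j)$.
> 2. If $j>J_1$, set $v_j=v_{j-1}+\mathrm{Mean}(\nabla p_m(a_j)-\nabla p_m(a_{j-1}),\,4\delta D_j,\,B_j)$.
> 3. If $j=J$, output $\hat x=\mathrm{Solve}(a_J,v_J)$ and stop.
> 4. Run $8L$ copies of $\mathrm{Solve}(a_j,v_j)$ in parallel. Among balls centered at an output and containing more than half of the outputs, take a smallest one.
> 5. Let $a_{j+1}$ be the projection of its center onto the ball of radius $2D_j$ around $a_j$.

The stages before $J_1$ bring the anchor close enough to $x_*$ that the gradients $\nabla p_m$ have size $O(\bar\sigma)$. From stage $J_1$ on, the estimation error is carried forward. Its increments shrink geometrically, so the method converges to the minimizer of a single randomly tilted objective. This is why the final error reflects the geometry of $r$.

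The server solves its subproblems exactly, which costs no communication. It sends $O(d)$ real numbers to each client.

## 5 Theoretical Analysis

A protocol has access to $N$ clients drawn independently from $\mathcal D$ and runs for finitely many rounds. In each round the server contacts any set of them, and they reply simultaneously. A reply may depend on the client's function, its private randomness and all earlier rounds. The transcript $\mathcal T$ contains all messages and the server's randomness, and the output is a function of $\mathcal T$.

**Definition 1.** Let $P,P'$ be the laws of $\mathcal T$ for two lists of $N$ client functions that differ in one entry. A protocol is *$\alpha$-private* if always $P\le e^\alpha P'$. It is *weakly $\alpha$-private* if always $\chi^2(P\|P')\le2\alpha^2$.

Throughout, $0<\alpha\le1$. An $\alpha$-private protocol is weakly private, because $\chi^2\le(e^\alpha-1)(1-e^{-\alpha})$. So is a protocol with $\alpha^2/2$-zero-concentrated privacy, which covers Gaussian noise. We prove the upper bound for the strong notion and the lower bounds for the weak one.

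**Assumption 1.** The function $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, and $\|x_0-x_*\|\le D$.

**Assumption 2.** For almost every $m$ we have $r_m=r_1+p_m$, where $p_m:\mathbb R^d\to\mathbb R$ has a $\delta$-Lipschitz gradient and $\|\nabla p_m(x_*)\|\le\sigma$. The mean $p=\mathbb Ep_m$ is finite, and $\delta\ge\mu$.

The similarity conditions of [1] imply Assumption 2 after doubling their constants. Clients may be nonconvex. Shared constraints and nonsmooth regularizers are allowed as parts of $r_1$.

**Definition 2.** We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$.

The first lemma treats the sampling error and the privacy error together. Let $\mathrm{clip}_G$ be the projection onto the ball of radius $G$.

**Lemma 1.** Algorithm 1 is $\alpha$-private. Its error $e=\mathrm{Mean}(z_m,G,B)-\mathbb E\,\mathrm{clip}_G(z_m)$ satisfies $e\preceq sZ$ with $s^2=30G^2/(\alpha^2B)$.

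**Lemma 2.** Under Assumptions 1 and 2, let $F=r+\langle v-\nabla p(a),\cdot\rangle$ have minimizer $x^\circ$. The output $x$ of $\mathrm{Solve}(a,v)$ satisfies

$$\mathbb EF(x)-F(x^\circ)\le\frac{\mu\|a-x^\circ\|^2}{1200}.$$

The proofs are in Appendices A and B.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $N\ge C\kappa^2d\Lambda^3/\alpha^2$. Then Algorithm 3 is $\alpha$-private for arbitrary client data, runs for $O(\sqrt\kappa\,\Lambda^2)$ rounds, and receives one bit from each of at most $N$ clients. Under Assumptions 1 and 2,

$$\mathbb Er(\hat x)-r(x_*)\le\Psi_r\Big(\frac{124\,\sigma}{\alpha\sqrt N}\Big)+\varepsilon .$$

The proof is in Appendix C. The tolerance $\varepsilon$ enters the requirement on $N$ and the number of rounds only through a logarithm.

The following bounds come directly from (2). The method attains each of them without being told which one applies.

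- For every $r$, we have $\Psi_r(s)\le s^2d/(2\mu)$.
- If $r(x)-r(x_*)\ge\frac12\langle x-x_*,H(x-x_*)\rangle$ with $H\succ0$, then $\Psi_r(s)\le s^2\operatorname{tr}(H^{-1})/2$.
- If the domain of $r$ lies in a set $\mathcal K$, then $\Psi_r(s)\le s\,\mathbb E\sup_{x\in\mathcal K}\langle Z,x\rangle$.
- Let $r=f+\lambda\|\cdot\|_1$ with $f$ differentiable and $\mu$-strongly convex. If $x_*$ has $k$ nonzero entries and $|\partial_if(x_*)|\le\lambda-\gamma$ on the others, with $\gamma\ge0$, then
$$\Psi_r(s)\le\frac{s^2}{2\mu}\big(k+de^{-\gamma^2/(2s^2)}\big).$$

In the last case, the worst-case factor $d$ is replaced by $k$ as $N$ grows.

## 6 Analysis of Optimality

The protocols in this section may know $r_1$ and all problem parameters. They may contact a client many times, and messages may have any length.

All three bounds use the following information inequality. Inequalities of this kind go back to [4], with fully interactive versions in [27, 28].

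**Lemma 3.** Fix functions $f_1,\dots,f_N$ and $q\in[0,1]$. Suppose that, independently, the $i$-th client holds $r_1+f_i$ with probability $q$ and $r_1$ otherwise. Let $P$ be the law of the transcript of a weakly $\alpha$-private protocol, and let $P_0$ be its law when every client holds $r_1$. Then

$$\mathrm{KL}(P\|P_0)\le2\alpha^2q^2N .$$

The proof is in Appendix D.

### 6.1 Accuracy

No lower bound can hold for one fixed objective, since a protocol could simply output its solution. We therefore consider small perturbations of it.

A *tilted population around $r$* has server function $r_1=r$ and clients $r-\langle z_m,\cdot\rangle$ with $\|z_m\|\le\sigma$. Its objective is $r^\theta=r-\langle\theta,\cdot\rangle$, where $\theta=\mathbb Ez_m$. It satisfies Assumptions 1 and 2 for every $\delta\ge\mu$, with $x_0=x_*$ and $D=\sigma/\mu$.

**Theorem 2.** Let $r$ be any proper, closed, $\mu$-strongly convex function. Put $t=\sigma/(3\alpha\sqrt N)$. Suppose that $\Psi_r(t)>0$ and

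$$\alpha^2N\ge d\log(5\Gamma),\qquad\text{where}\quad\Gamma=\frac{t^2d}{\mu\Psi_r(t)}\ge2 .$$

Then there is a random tilted population around $r$, with $\theta\preceq tZ$ and $\|\theta\|^2\le8t^2d\log(5\Gamma)$, on which every weakly $\alpha$-private protocol with $N$ clients satisfies

$$\mathbb E\big[r^\theta(\hat x)-\min r^\theta\big]\ge\frac1{40\log_2\Gamma}\,\Psi_r\Big(\frac{\sigma}{3\alpha\sqrt N}\Big).$$

Conversely, suppose $N$ meets the condition of Theorem 1. On every random tilted population with $\theta\preceq tZ$, Algorithm 3 has expected error at most $\Psi_r\big(125\sigma/(\alpha\sqrt N)\big)+\varepsilon$.

The proof is in Appendix E. If $r$ is smooth, $\Gamma$ is at most twice its condition number.

The obvious choice $\theta=tZ$ does not suffice for the argument. A protocol could spend all its information on the few features of $Z$ that matter for $r$. The proof first compresses $Z$ to those features.

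### 6.2 Number of Clients

**Theorem 3.** Fix $d$, $D$ and $\delta\ge\mu$. For every weakly $\alpha$-private protocol with $N$ clients, there is a population of convex quadratics satisfying Assumptions 1 and 2 with $\sigma=0$ such that

$$\mathbb Er(\hat x)-r(x_*)\ge\frac{\mu D^2}9\exp\Big(-\frac{4\alpha^2N}{\kappa^2d}\Big).$$

**Corollary 1.** Let $\varepsilon\le\mu D^2/5000$. In the worst case under Assumptions 1 and 2, the least number of clients with which an $\alpha$-private protocol reaches expected error $\varepsilon$ is

$$\tilde\Theta\Big(\frac d{\alpha^2}\Big(\frac{\delta^2}{\mu^2}+\frac{\sigma^2}{\mu\varepsilon}\Big)\Big).$$

The upper and lower bounds differ by a factor $O(\Lambda^3)$.

Both statements are proved in Appendix F.

### 6.3 Number of Rounds

**Theorem 4.** Let $\sigma>0$ and $d\ge64\kappa^2\log(\kappa^5N)$. Consider a weakly $\alpha$-private protocol with $N$ clients and $R\le\sqrt\kappa/64-2$ rounds. There is a population of smooth, strongly convex clients satisfying Assumptions 1 and 2, with $D=\sigma/\mu$, such that

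$$\mathbb Er(\hat x)-r(x_*)\ge\frac{\sigma^2}{32\,\mu\,\kappa^{3/2}} .$$

The proof is in Appendix G. Algorithm 3 goes below this error with $\tilde O(\kappa^2d/\alpha^2)$ clients. With too few rounds, the error persists even when $N$ is exponential in $d/\kappa^2$.

## 7 Conclusion

For strongly convex problems with both similarities and $\alpha\le1$, one protocol is near-optimal in accuracy, number of clients and number of rounds. It needs one bit from each client.

The accuracy bound is matched around every objective. The bounds on clients and rounds are matched in the worst case, the latter in high dimension. We have not optimized constants or logarithms. The best error for a given objective below the threshold $\kappa^2d/\alpha^2$ remains open.

## References

[1] D. Bylinkin, K. Degtyarev, A. Beznosikov. Accelerated Stochastic ExtraGradient: Mixing Hessian and gradient similarity to reduce communication in distributed and federated learning. arXiv:2409.14280, 2024.

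[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[3] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

[4] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[5] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023.

[6] C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690, 2024.

[7] J. Duchi, F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. Annals of Statistics, 2024.

[8] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

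[9] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. Preprint, 2014.

[10] H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: Faster rates and hardness results. ICML, 2022.

[11] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[12] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[13] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[14] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.

[15] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

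[16] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.

[17] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[18] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[19] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control and Optimization, 1992.

[20] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

[21] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[22] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[23] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

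[24] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[25] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[26] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[27] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[28] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

---

The appendices use three standard consequences of strong convexity:

- $\psi$ is convex and has a $1/\mu$-Lipschitz gradient.
- $0\le\psi(y)\le\|y\|^2/(2\mu)$.
- The minimizer of $r+\langle\xi,\cdot\rangle$ is $1/\mu$-Lipschitz in $\xi$.

## A Lemma 1

Each value of $b$ has conditional probability between $(1-\beta)/2$ and $(1+\beta)/2$. The ratio of these numbers is $e^\alpha$, which proves privacy.

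Put $c=\sqrt{\pi/2}\,G/\beta$ and $Y=cbw$. For $z\ne0$ we have $\mathbb E[w\operatorname{sign}\langle w,z\rangle]=\sqrt{2/\pi}\,z/\|z\|$. Hence $\mathbb EY=\mathbb E\,\mathrm{clip}_G(z_m)$.

Let $Y'$ be an independent copy of $Y$, and let $\epsilon$ be an independent uniform sign. The vector $\epsilon bw$ is standard Gaussian. For convex $f$,

$$\mathbb Ef(Y-\mathbb EY)\le\mathbb Ef(\epsilon(Y-Y'))\le\tfrac12\mathbb Ef(2\epsilon Y)+\tfrac12\mathbb Ef(-2\epsilon Y')=\mathbb Ef(2cZ).$$

Since $\beta\ge0.46\alpha$, we have $4c^2\le30G^2/\alpha^2$.

Next, suppose that $e_i\preceq s_iZ$ conditionally on the past, with deterministic $s_i$. Replace the $e_i$ by independent Gaussian vectors, starting from the last one. Averaging translates of a convex function preserves convexity, so

$$\sum_ie_i\preceq\Big(\sum_is_i^2\Big)^{1/2}Z.\tag{3}$$

Applying (3) to the $B$ clients proves the lemma. ∎

We also record that $e\preceq sZ$ implies

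$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le s^2d,\qquad\mathbb E\|e\|^4\le3s^4d^2,\qquad\mathbb P(\|e\|^2>4s^2dL)\le\sqrt2\exp(-L).\tag{4}$$

The last bound holds for every $L>0$, by Markov's inequality and $\mathbb E\exp(\|Z\|^2/(4d))\le\sqrt2$.

## B Lemma 2

The subproblem in $\mathrm{Prox}$ is strongly convex, because $r_1=r-p$ and $\nabla p$ is $\delta$-Lipschitz. Write $F=r_1+h$, where $\nabla h(y)=v+\nabla p(y)-\nabla p(a)$. Put

$$\rho=\|a-x^\circ\|,\qquad\Phi=F(x)-F(x^\circ)+\tfrac\mu2\|z-x^\circ\|^2 .$$

**Start.** The first iterate minimizes $r_1(x)+h(a)+\langle v,x-a\rangle+\delta\|x-a\|^2$. This function lies between $F(x)$ and $F(x)+\frac32\delta\|x-a\|^2$. Hence initially $\Phi\le2\delta\rho^2$.

**Noise.** No clipping occurs in $\mathrm{Grad}$. Write $g=\nabla h(y)+e$ and $g'=\nabla h(x^+)+e'$. By Lemma 1 and (4), both errors are conditionally centered. Their conditional second moments are at most $\nu\delta^2\|y-a\|^2$ and $\nu\delta^2\|x^+-a\|^2$, where

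$$\nu=\frac{30d}{\alpha^2B_{in}}\le\frac\tau{7200\kappa}.$$

**One iteration.** Optimality in $\mathrm{Prox}$ gives

$$u:=\nabla h(x^+)-g-2\delta(x^+-y)\in\partial F(x^+).$$

With $\bar z=(1-\tau)z+\tau x^+$, the update reads $z^+=\bar z-\frac\tau\mu(u+e')$. Let $\mathbb E'$ be the expectation over $e'$. Since $\tau^2/(2\mu)=1/(8\delta)$,

$$\tfrac\mu2\mathbb E'\|z^+-x^\circ\|^2\le\tfrac{(1-\tau)\mu}2\|z-x^\circ\|^2+\tfrac{\tau\mu}2\|x^+-x^\circ\|^2-\tau\langle u,\bar z-x^\circ\rangle+\frac{\|u\|^2+\mathbb E'\|e'\|^2}{8\delta}.$$

Strong convexity gives

$$F(x^+)\le(1-\tau)F(x)+\tau F(x^\circ)+\langle u,x^+-(1-\tau)x-\tau x^\circ\rangle-\tfrac{\tau\mu}2\|x^+-x^\circ\|^2 .$$

Add the two inequalities and use $x^+-(1-\tau)x-\tau\bar z=(1-\tau^2)(x^+-y)$:

$$\mathbb E'\Phi^+\le(1-\tau)\Phi+(1-\tau^2)\langle u,x^+-y\rangle+\frac{\|u\|^2+\mathbb E'\|e'\|^2}{8\delta}.\tag{5}$$

We have $u+2\delta(x^+-y)=\nabla h(x^+)-\nabla h(y)-e$. Its squared norm is at most $2\delta^2\|x^+-y\|^2+2\|e\|^2$. Expanding the square yields

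$$\langle u,x^+-y\rangle\le\frac{\|e\|^2}{2\delta}-\frac{\|u\|^2}{4\delta}-\frac\delta2\|x^+-y\|^2 .$$

Also $1-\tau^2\ge3/4$ and $\|x^+-a\|^2\le2\|x^+-y\|^2+2\|y-a\|^2$. After substitution in (5), the coefficients of $\|u\|^2$ and $\|x^+-y\|^2$ are negative. Therefore

$$\mathbb E\Phi^+\le(1-\tau)\mathbb E\Phi+\tfrac34\nu\delta\,\mathbb E\|y-a\|^2 .$$

The point $y$ lies between $x$ and $z$, so $\|y-x^\circ\|^2\le2\Phi/\mu$ and $\|y-a\|^2\le4\Phi/\mu+2\rho^2$. The bound on $\nu$ then gives

$$\mathbb E\Phi^+\le\Big(1-\frac\tau2\Big)\mathbb E\Phi+\frac{\tau\mu\rho^2}{4800}.$$

After $T$ iterations, $\mathbb E\Phi\le2\delta\rho^2\exp(-\tau T/2)+\mu\rho^2/2400\le\mu\rho^2/1200$. ∎

## C Theorem 1

**Resources.** Each client answers one call of Algorithm 1, so the transcript is $\alpha$-private. The definitions give $J=O(\Lambda)$. There are at most $(J+1)(2T+1)=O(\sqrt\kappa\Lambda^2)$ rounds. For large $C$, the number of clients is at most

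$$\frac N2+(J+1)(B+16LTB_{in})=\frac N2+O\Big(\frac{\kappa^2d\Lambda^3}{\alpha^2}\Big)\le N .$$

**A good event.** Put $\xi_j=v_j-\nabla p(a_j)$, $F_j=r+\langle\xi_j,\cdot\rangle$ and $x_j^\circ=\arg\min F_j$. Let $e_j$ be the error, in the sense of Lemma 1, of the call in step 1 or 2 of stage $j$.

Let $\mathcal G$ be the event that both of the following hold:

- $\|e_j\|\le\mu D_j/8$ for all $j\le J$.
- For all $j<J$, the center selected in step 4 is within $\|a_j-x_j^\circ\|/4$ of $x_j^\circ$.

By (4) and the choice of $B$, the first condition fails at a given stage with probability at most $\sqrt2\exp(-L)$.

For the second, put $\rho=\|a_j-x_j^\circ\|$. By Lemma 2, strong convexity and Markov's inequality, each copy lands within $\rho/12$ of $x_j^\circ$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies do so, except with probability $\exp(-L)$. In that case the selected ball has radius at most $\rho/6$ and contains one of these outputs. Its center is then within $\rho/4$ of $x_j^\circ$.

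Hence $\mathbb P(\mathcal G^c)\le3(J+1)\exp(-L)$.

**Tracking.** Define $c_j=x_*$ for $j\le J_1$ and $c_j=x_{j-1}^\circ$ for $j>J_1$. We show by induction that $\|a_j-c_j\|\le D_j$ on $\mathcal G$. This holds for $j=0$.

If $j\le J_1$, then $\|\nabla p_m(a_j)\|\le\sigma+\delta D_j\le2\delta D_j$. There is no clipping, so $\xi_j=e_j$.

If $j>J_1$, step 5 ensures $\|a_j-a_{j-1}\|\le4D_j$. There is no clipping, even outside $\mathcal G$, so $\xi_j=\xi_{j-1}+e_j$.

In both cases

$$\|x_j^\circ-c_j\|\le\frac{\|e_j\|}\mu\le\frac{D_j}8,\qquad\|a_j-x_j^\circ\|\le\frac{9D_j}8.\tag{6}$$

The selected center is thus within $9D_j/32$ of $x_j^\circ$ and within $13D_j/32$ of $c_j$. In particular, the projection in step 5 does not move it. Since $c_{j+1}$ is either $c_j$ or $x_j^\circ$, the induction is complete.

**The final tilt.** Put $S=\sum_{j=J_1}^Je_j$, so that $\xi_J=S$ on $\mathcal G$. Stage $J_1+i$ has clipping radius $4\bar\sigma2^{-i}$ and at least $2^{-i}N/4$ clients. By Lemma 1 and (3), and without conditioning on $\mathcal G$,

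$$S\preceq sZ,\qquad s^2=\sum_{i\ge0}\frac{1920\,\bar\sigma^22^{-i}}{\alpha^2N}\le\frac{62^2\bar\sigma^2}{\alpha^2N}.\tag{7}$$

**The error.** By (2),

$$-\langle\xi_J,\hat x-x_*\rangle\le\tfrac12\psi(-2\xi_J)+\tfrac12\big(r(\hat x)-r(x_*)\big).$$

Also $r(\hat x)-r(x_*)\le F_J(\hat x)-\min F_J-\langle\xi_J,\hat x-x_*\rangle$. Combine these two bounds and apply Lemma 2. Conditionally on everything before the last call of $\mathrm{Solve}$, the expected error is at most

$$X=\psi(-2\xi_J)+\frac{\mu\|a_J-x_J^\circ\|^2}{600}.$$

By (6), (7) and $\psi\ge0$,

$$\mathbb E[X\mathbf 1_{\mathcal G}]\le\Psi_r\Big(\frac{124\bar\sigma}{\alpha\sqrt N}\Big)+\frac\varepsilon4 .$$

Outside $\mathcal G$, step 5 still gives $\|a_j-x_*\|\le5D_0$ for all $j$. The clipping bias at stage $J_1$ is therefore at most $\sigma+5\delta D_0\le6\delta D_0$. Hence

$$\|\xi_J\|\le6\delta D_0+\|S\|,\qquad\|a_J-x_J^\circ\|\le5D_0+\|\xi_J\|/\mu,$$

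and $X=O\big((\delta^2D_0^2+\|S\|^2)/\mu\big)$.

For large $C$ we have $s^2d\le\bar\sigma^2\le\delta^2D_0^2$. Moreover $\delta^2D_0^2/\mu\le5\varepsilon\exp(3\Lambda)$. By (4) and the Cauchy–Schwarz inequality, for large $C_0$,

$$\mathbb E[X\mathbf 1_{\mathcal G^c}]=O\big(\varepsilon\exp(3\Lambda)\,\mathbb P(\mathcal G^c)^{1/2}\big)\le\varepsilon/4 .$$

If $\bar\sigma=\sigma$, the theorem follows. Otherwise $\bar\sigma^2=\mu\varepsilon$, and the term with $\Psi_r$ is at most $124^2\varepsilon d/(2\alpha^2N)\le\varepsilon/2$. ∎

## D Lemma 3

Let $P^{(i)}$ be the law of the transcript when client $i$ holds $r_1$ and the others are distributed as under $P$. List the messages of each round in any order.

Given a prefix of the transcript, the pairs (function, private randomness) of different clients remain independent. The conditional law of each pair depends only on that client's prior and the prefix. This has two consequences:

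- A message of client $i$ has the same conditional law under $P^{(i)}$ as under $P_0$.
- Every other message has the same conditional law under $P^{(i)}$ as under $P$.

Grouping the terms of the chain rule by sender gives

$$\mathrm{KL}(P\|P_0)=\sum_{i=1}^N\mathrm{KL}(P\|P^{(i)}).$$

Now $P=(1-q)P^{(i)}+qQ^{(i)}$, where $Q^{(i)}$ is the law when client $i$ holds $r_1+f_i$. Weak privacy and joint convexity of $\chi^2$ give

$$\mathrm{KL}(P\|P^{(i)})\le\chi^2(P\|P^{(i)})=q^2\chi^2(Q^{(i)}\|P^{(i)})\le2\alpha^2q^2 .\qquad∎$$

## E Theorem 2

Write $\Psi=\Psi_r(t)$ and $W=Z\,\mathbf 1\{\|Z\|^2\le8d\log(5\Gamma)\}$. By symmetry $W=\mathbb E[Z\mid W]$, so $W\preceq Z$.

For $\iota>0$ define

$$V(\iota)=\sup\big\{\mathbb E\,\psi(t\,\mathbb E[W\mid U]):\ I(W;U)\le\iota\big\},$$

where $U$ ranges over random variables jointly distributed with $W$. This is the best gain from the tilt $tW$ when only $\iota$ nats about it are known.

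**Little information.** Since $W\preceq Z$, we have $\mathbb E\exp\langle\lambda,W\rangle\le\exp(\|\lambda\|^2/2)$. Apply the Donsker–Varadhan inequality to the conditional law of $W$, with $\lambda=\mathbb E[W\mid U]$. This gives

$$\mathbb E\|\mathbb E[W\mid U]\|^2\le2I(W;U).\tag{8}$$

Thus $V(\iota)\le t^2\iota/\mu$. In particular $V(d/(4\Gamma))\le\Psi/4$.

**Much information.** If $Y'$ is a conditional expectation of $Y$, smoothness of $\psi$ gives

$$\mathbb E\psi(tY)\le\mathbb E\psi(tY')+\frac{t^2}{2\mu}\mathbb E\|Y-Y'\|^2.\tag{9}$$

By (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\|Z-W\|^2\le\frac{\sqrt3\,2^{1/4}d}{5\Gamma}\le\frac d{2\Gamma}.$$

Take $U=W+Z'/\sqrt{2\Gamma}$, with $Z'$ an independent standard Gaussian vector. Then

$$\mathbb E\|W-\mathbb E[W\mid U]\|^2\le\frac d{2\Gamma},\qquad I(W;U)\le\frac d2\log(1+2\Gamma)\le d\Gamma .$$

Apply (9) from $Z$ to $W$, and then from $W$ to $\mathbb E[W\mid U]$. Each application loses at most $\Psi/4$. Hence $V(d\Gamma)\ge\Psi/2$.

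**Choice of a scale.** The function $V$ is nondecreasing. It takes $n=\lceil\log_2(4\Gamma^2)\rceil\le5\log_2\Gamma$ doublings to get from $d/(4\Gamma)$ to at least $d\Gamma$. Therefore some $\iota$ satisfies $V(2\iota)-V(\iota)\ge\Psi/(4n)$.

Choose $U$ with $I(W;U)\le2\iota$ such that $\theta=t\,\mathbb E[W\mid U]$ satisfies

$$\mathbb E\psi(\theta)\ge V(\iota)+\frac\Psi{8n}.\tag{10}$$

By Jensen's inequality, $\theta\preceq tZ$ and $\|\theta\|^2\le8t^2d\log(5\Gamma)\le\sigma^2$. By (8), $\mathbb E\|\theta\|^2\le4t^2\iota$.

**The population.** Given $U$, let $z_m=\sigma\theta/\|\theta\|$ with probability $\|\theta\|/\sigma$, and $z_m=0$ otherwise. Its mean is $\theta$. The variables $W,U,\mathcal T$ form a Markov chain. Lemma 3, whose reference law $P_0$ does not depend on $U$, gives

$$I(W;\mathcal T)\le I(U;\mathcal T)\le\frac{2\alpha^2N\,\mathbb E\|\theta\|^2}{\sigma^2}\le\frac89\iota .$$

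Also $\mathbb E[\theta\mid\mathcal T]=t\,\mathbb E[W\mid\mathcal T]$. It follows that $\mathbb E\psi(\mathbb E[\theta\mid\mathcal T])\le V(\iota)$.

The error of the protocol is

$$r^\theta(\hat x)-\min r^\theta=\psi(\theta)-\big[\langle\theta,\hat x-x_*\rangle-r(\hat x)+r(x_*)\big].$$

Given $\mathcal T$, the mean of the bracket is at most $\psi(\mathbb E[\theta\mid\mathcal T])$. By (10), the expected error is at least $\Psi/(8n)\ge\Psi/(40\log_2\Gamma)$.

**The converse.** For fixed $\theta$, definition (2) gives

$$\Psi_{r^\theta}(s)=\mathbb E\psi(\theta+sZ)-\psi(\theta)\le\mathbb E\psi(\theta+sZ).$$

Averaging over $\theta\preceq tZ$ bounds this by $\Psi_r(\sqrt{s^2+t^2})$. Now apply Theorem 1, with $s=124\sigma/(\alpha\sqrt N)$. ∎

## F Theorem 3 and Corollary 1

**Theorem 3.** Let $r_1=0$ and $x_0=0$. Draw $\theta$ uniformly from $[-D/\sqrt d,D/\sqrt d]^d$. A client holds $\frac\delta2\|x-\theta\|^2$ with probability $1/\kappa$, and the zero function otherwise.

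Then $r(x)=\frac\mu2\|x-\theta\|^2$, and Assumptions 1 and 2 hold with $\sigma=0$. Lemma 3 gives $I(\theta;\mathcal T)\le2\alpha^2N/\kappa^2$.

The Gaussian law maximizes differential entropy for a given second moment, so

$$d\log\frac{2D}{\sqrt d}-I(\theta;\mathcal T)\le\frac d2\log\frac{2\pi e\,\mathbb E\|\hat x-\theta\|^2}d .$$

Rearranging yields

$$\frac\mu2\mathbb E\|\hat x-\theta\|^2\ge\frac{\mu D^2}{\pi e}\exp\Big(-\frac{4\alpha^2N}{\kappa^2d}\Big).$$

Some value of $\theta$ gives at least this expected error, and $\pi e<9$. ∎

**Corollary 1.** The upper bound follows from Theorem 1 with tolerance $\varepsilon/2$ and the inequality $\Psi_r(s)\le s^2d/(2\mu)$. Theorem 3 gives the lower bound $\Omega(\kappa^2d/\alpha^2)$. This also covers the second term when $\sigma^2/(\mu\varepsilon)<10^4$.

Otherwise apply Theorem 2 with $r=\frac\mu2\|x\|^2$, for which $\Gamma=2$, and with

$$N'=\Big\lfloor\frac{d\sigma^2}{1000\,\alpha^2\mu\varepsilon}\Big\rfloor .$$

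Its hypothesis holds because $\alpha^2N'\ge5d$. The solutions $\theta/\mu$ satisfy $\|\theta/\mu\|^2\le5000\varepsilon/\mu\le D^2$. Every protocol with at most $N'$ clients has expected error at least $\sigma^2d/(720\mu\alpha^2N')>\varepsilon$. ∎

## G Theorem 4

Put

$$K=\lfloor\sqrt\kappa\rfloor,\qquad n=NK^8,\qquad\eta=\frac1{4\kappa},\qquad\gamma=\frac\sigma{\sqrt{2\kappa}},\qquad E=\frac{\gamma^2}{\mu K}.$$

The bound on $R$ implies $K\ge128$ and $R+1\le K/64$.

**Construction.** The dimension condition gives $Kn\le\exp(\eta^2d/4)$. Hoeffding's inequality for random sign vectors and a union bound provide $Kn$ unit vectors whose pairwise inner products are at most $\eta$ in absolute value.

From them form disjoint layers $V_0=\{v_0\}$ and $V_1,\dots,V_{K-1}$, the latter of size $n$. Draw independent uniformly random maps $\pi_j:V_{j-1}\to V_j$. They define a path $v_j=\pi_j(v_{j-1})$.

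For a parity $P\in\{\text{odd},\text{even}\}$ define

$$\varphi_P(x)=\frac12\sum_{j\text{ of parity }P}\ \max_{u\in V_{j-1}}\langle u-\pi_j(u),x\rangle_+^2,$$

$$p_P(x)=\delta\min_y\Big\{\varphi_P(y)+\frac12\|x-y\|^2\Big\}.$$

As a scaled Moreau envelope, $p_P$ is convex and nonnegative, and its gradient is $\delta$-Lipschitz.

Let $x_0=0$ and $r_1(x)=\frac\mu2\|x\|^2-\gamma\langle v_0,x\rangle$. Each client holds $r_1+p_P$ for a uniformly random parity $P$.

**The assumptions hold.** The function $Q=r+\gamma\langle v_0,\cdot\rangle$ is positively homogeneous of degree two. Optimality along the ray through $x_*$ gives

$$\mu\|x_*\|^2\le2Q(x_*)=\gamma\langle v_0,x_*\rangle .$$

Hence $\|x_*\|\le\gamma/\mu\le D$ and $p_P(x_*)\le2Q(x_*)\le\gamma^2/\mu$. Since $p_P$ is smooth and nonnegative,

$$\|\nabla p_P(x_*)\|^2\le2\delta p_P(x_*)\le\sigma^2 .$$

**The minimum is low.** Take $x=b\sum_{j=0}^{K-1}v_j$ with $b=\gamma/(2\mu K)$. For any vector $u$ in the layers, $\langle u,x\rangle$ is within $bK\eta$ of $b$ if $u$ is on the path, and within $bK\eta$ of $0$ otherwise.

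The successor of a path vector is on the path. Thus $\langle u-\pi_j(u),x\rangle\le2bK\eta$ for every $j$ and $u\in V_{j-1}$. Using $p_P\le\delta\varphi_P$, $K\eta\le1/4$ and $\delta K^2\eta^2\le\mu/16$, we obtain

$$\min r\le-\tfrac34\gamma b+\tfrac58\mu Kb^2+\tfrac1{16}\mu Kb^2\le-\tfrac3{16}E.\tag{11}$$

**A low value requires correlation with $v_{R+1}$.** For a fixed parity, let $A$ be the matrix with rows $v_{j-1}-v_j$. Gershgorin's theorem gives $\|A\|^2\le2+2K\eta\le3$. For all $x,y$,

$$\|(Ax)_+\|\le\|(Ay)_+\|+\sqrt3\|x-y\|\le2\sqrt{2\varphi_P(y)+\|x-y\|^2}.$$

Therefore $p_P(x)\ge\frac\delta8\|(Ax)_+\|^2$. Keep only the first $R+1$ links and apply the Cauchy–Schwarz inequality:

$$r(x)\ge\frac\mu2\|x\|^2-\gamma\langle v_0,x\rangle+\frac{\delta\,\langle v_0-v_{R+1},x\rangle_+^2}{16(R+1)}.$$

For $a\ge0$ we have

$$-\gamma a+\frac{\delta a^2}{16(R+1)}\ge-\frac{4\gamma^2(R+1)}\delta\ge-\frac E{16}.$$

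Consequently,

$$r(x)\ge\frac\mu2\|x\|^2-\gamma\langle v_{R+1},x\rangle-\frac E{16}.\tag{12}$$

**The protocol does not learn $v_{R+1}$.** This step is the pointer-chasing argument [16], with privacy in place of a bound on message length.

Let $\mathcal H_j$ consist of the clients' parities, the server's randomness, the first $j$ rounds, and $v_0,\dots,v_j$. Let $\epsilon_j$ be the expected total variation distance between the law of $v_{j+1}$ given $\mathcal H_j$ and the uniform law on $V_{j+1}$. Clearly $\epsilon_0=0$.

Lemma 3 with $q=1$ shows that the transcript and the parities carry at most $2N$ nats about the maps. The path has entropy at most $K\log n$. So each $\mathcal H_j$ carries at most $\iota=2N+K\log n$ nats about the maps.

Divide the maps and the clients' private randomness into an odd side and an even side. Every client message and every path vector is a function of one side and the earlier history. The two sides are therefore independent given each $\mathcal H_j$.

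Fix $1\le j\le R$. Let $M$ be the messages sent in round $j$ by the side that owns $\pi_{j+1}$. The remaining messages of this round and $v_j$ come from the other side. This has two consequences:

- The law of $\pi_{j+1}$ given $\mathcal H_j$ equals its law given $(\mathcal H_{j-1},M)$.
- The vector $v_j$ is independent of $M$ given $\mathcal H_{j-1}$.

Let $\Delta(u)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{j+1}(u)$ given $(\mathcal H_{j-1},M)$. Then

$$\epsilon_j=\mathbb E\Delta(v_j)\le\epsilon_{j-1}+\frac1n\sum_{u\in V_j}\mathbb E\Delta(u).$$

The values $\pi_{j+1}(u)$ are independent a priori, so their mutual informations with $(\mathcal H_{j-1},M)$ sum to at most $\iota$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{\iota/(2n)}$.

Sum over $j$ and use $\log n\le N(1+8\log K)$:

$$K\epsilon_R\le K^{-2}\sqrt{1+K(1+8\log K)/2}\le\frac1{100}.$$

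**Conclusion.** Put $\bar v=\mathbb E[v_{R+1}\mid\mathcal H_R]$. Near-orthogonality gives

$$\|\bar v\|^2\le\eta+\max_u\mathbb P(v_{R+1}=u\mid\mathcal H_R).$$

Hence $K\,\mathbb E\|\bar v\|^2\le K(\eta+1/n+\epsilon_R)\le1/8$. The output is a function of $\mathcal H_R$, so (12) yields

$$\mathbb Er(\hat x)\ge-\frac{\gamma^2}{2\mu}\mathbb E\|\bar v\|^2-\frac E{16}\ge-\frac E8 .$$

By (11), the expected error is at least $E/16\ge\sigma^2/(32\mu\kappa^{3/2})$. Some fixed choice of the maps gives at least this error. ∎
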